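# A One-Exchange Proof of Approximate Submodularity in Dictionary Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Cevher and Krause that the variance reduction objective of dictionary selection is $4k\mu$-approximately submodular, where $k$ is the sparsity level and $\mu$ is the coherence of the candidate vectors. The proof exchanges one term between two optimal sparse approximations. The signal then cancels from the change in their total error, leaving only inner products of distinct candidates. No surrogate objective, eigenvalue bound or induction is needed. The same exchange improves the constant to $O(\sqrt{k}\,\mu)$ when $(k-1)\mu\le 1/2$, and an example shows that this order is optimal. We also recover the guarantees of the greedy algorithms SDS$_{OMP}$ and SDS$_{MA}$.**

## I. Introduction

A basic task in sparse representation is to choose, from a large pool of vectors, a small *dictionary* in which each training signal has a good $k$-term approximation. Cevher and Krause [1], [2] tied this task to submodular optimization. Their main result [1, Theorem 1] says that if the pool has coherence $\mu$, then the objective has diminishing returns up to an additive error of $4k\mu$. We know of two earlier routes to this result.

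The *geometric* route of [1] introduces a surrogate objective that treats the candidates as orthonormal, and observes that the surrogate is submodular. It estimates the effect of one added column by trigonometry, accumulates the estimate by induction, and carries the error through a maximization over supports. The one-column estimate treats the angle between a column and a subspace as an angle between two columns. It fails for $k\ge3$, as we show in Section III.

The *spectral* route repairs this step. Das and Kempe [3, Lemma 3.3], in proving multiplicative guarantees, compare the true and surrogate values of a support through the eigenvalues of its Gram matrix. Combining their lemma with Gershgorin's theorem, the submodularity of the surrogate and the transfer argument of [1] gives the simplest earlier complete proof known to us.

In this paper, we drop the surrogate. Its submodularity comes from an exchange of two elements, and we show that this exchange can be made directly in the least-squares problem. The comparison lemma and the transfer argument then disappear. Our contributions are as follows:

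1) We prove [1, Theorem 1] for all $k$ and $\mu$, with its original constant, from one identity and the Cauchy–Schwarz inequality.
2) We deduce that the optimal constant has order $\sqrt{k}\,\mu$ when $k\ge2$ and $(k-1)\mu\le1/2$.
3) We give complete derivations of the algorithmic guarantees [1, Theorems 2 and 3].

The ingredients have precedents. Exchanging elements between two optimal solutions is classical for weighted matroids, and underlies the valuated matroids of Dress and Wenzel [4]. Fujii and Soma [5] and Fujii [6] use replacements of columns to analyze sparse optimization algorithms under restricted strong concavity. Our bound on the coefficients is the standard coherence estimate (cf. [7], [8]). What we have not found elsewhere is the direct exchange proof of the theorem, or the $\sqrt k$ dependence.

Section II fixes the notation. Section III proves the theorem and sharpens it. Section IV treats the algorithms and is not needed for the main proof. Section V concludes.

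## II. The selection problem

Let $\Phi=[\phi_1,\dots,\phi_N]$ have unit columns in $\mathbb R^d$, indexed by $\mathcal V=\{1,\dots,N\}$. Its *coherence*, called incoherence in [1], is $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. The signals $y_1,\dots,y_m\in\mathbb R^d$ satisfy $\|y_s\|_2\le1$, and $k\ge1$ is an integer. We write $\mathcal D+v$ for $\mathcal D\cup\{v\}$.

**The objective:** Call $x\in\mathbb R^N$ *admissible* for $\mathcal D\subseteq\mathcal V$ if its support lies in $\mathcal D$ and has at most $k$ elements. The approximation error and the variance reduction are

$$E_s(\mathcal D)=\min_{x\text{ admissible for }\mathcal D}\|y_s-\Phi x\|_2^2, \tag{1}$$

$$F(\mathcal D)=\frac1m\sum_{s}\big(\|y_s\|_2^2-E_s(\mathcal D)\big). \tag{2}$$

Given $1\le n\le N$, the problem is to attain $F^*=\max_{|\mathcal D|\le n}F(\mathcal D)$.

**Two immediate facts:** The function $E_s$ is nonincreasing and takes values in $[0,1]$. If $x$ is a minimizer in (1), then $\Phi x$ is the orthogonal projection of $y_s$ onto the span of the columns it uses, so $\|\Phi x\|_2\le1$.

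## III. Submodularity by a single exchange

**Approximate submodularity:** A set function $F$ is *$\varepsilon$-approximately submodular* if, for all $\mathcal D\subseteq\mathcal D'\subseteq\mathcal V$ and $v\in\mathcal V\setminus\mathcal D'$,

$$F(\mathcal D+v)-F(\mathcal D)\ge F(\mathcal D'+v)-F(\mathcal D')-\varepsilon. \tag{3}$$

**Theorem 1** (Cevher and Krause): *The objective $F$ is $4k\mu$-approximately submodular.*

*Proof:* By averaging, it suffices to fix one signal $y$, with error function $E$, and show that

$$\Delta:=E(\mathcal D+v)+E(\mathcal D')-E(\mathcal D)-E(\mathcal D'+v)\le4k\mu .$$

Since $\Delta\le E(\mathcal D')\le1$, we may assume $k\mu\le1/2$. Let $x$ and $z$ be minimizers for $\mathcal D$ and $\mathcal D'+v$, respectively. We may also assume $z_v\ne0$, since otherwise $E(\mathcal D')=E(\mathcal D'+v)$ and $\Delta\le0$.

Take $S=\{u,v\}$ for some $u\in\operatorname{supp}x\setminus\operatorname{supp}z$, or $S=\{v\}$ if there is no such $u$. Exchange the entries of $x$ and $z$ on $S$. In the first case both supports keep their sizes, and in the second both new supports lie in $\operatorname{supp}z$. Hence the new vectors are admissible for $\mathcal D+v$ and $\mathcal D'$, respectively.

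Write the original approximations as $\Phi x=p+a$ and $\Phi z=q+b$, where $a$ and $b$ collect the terms indexed by $S$. Expanding the squares, we get

$$\begin{aligned}\Delta&\le\|y-p-b\|_2^2+\|y-q-a\|_2^2-\|y-p-a\|_2^2-\|y-q-b\|_2^2\\&=2\langle b-a,\;p-q\rangle .\end{aligned}$$

The two sides of this inner product use disjoint sets of columns. Thus, with $h=z-x$,

$$\Delta\le2\mu\,\|h_S\|_1\|h_{\mathcal V\setminus S}\|_1\le\frac{\mu}{2}\|h\|_1^2. \tag{4}$$

Finally, Cauchy–Schwarz gives $\|x\|_1^2\le k\|x\|_2^2$, so

$$1\ge\|\Phi x\|_2^2\ge\|x\|_2^2-\mu\|x\|_1^2\ge\Big(\frac1k-\mu\Big)\|x\|_1^2\ge\frac{\|x\|_1^2}{2k}. \tag{5}$$

The same holds for $z$. Therefore $\|h\|_1\le2\sqrt{2k}$, and (4) gives $\Delta\le4k\mu$. ∎

**The dependence on $k$:** The last step of (4) ignores that $S$ has at most two elements. Using this fact gives a better constant. From here on, let $\delta=(k-1)\mu$.

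**Corollary 1:** *If $\delta<1$, then $F$ is $\varepsilon$-approximately submodular with $\varepsilon=4\mu\sqrt{k-1}/(1-\delta)$.*

*Proof:* Every $w$ with at most $k$ nonzero entries satisfies

$$\big|\|\Phi w\|_2^2-\|w\|_2^2\big|\le\mu\big(\|w\|_1^2-\|w\|_2^2\big)\le\delta\|w\|_2^2. \tag{6}$$

Take $x$, $z$ and $S$ as above; the derivation of (4) did not use $k\mu\le1/2$. Together, $x$ and $z$ have at most two nonzero entries on $S$ and at most $2(k-1)$ off $S$. Let $\sigma^2$ and $\tau^2$ be the sums of squares of these two groups of entries. By (6), $\sigma^2+\tau^2=\|x\|_2^2+\|z\|_2^2\le2/(1-\delta)$. The first inequality of (4) and Cauchy–Schwarz now give

$$\Delta\le2\mu\cdot\sqrt2\,\sigma\cdot\sqrt{2(k-1)}\,\tau\le2\mu\sqrt{k-1}\,(\sigma^2+\tau^2)\le\varepsilon .\qquad∎$$

**A matching example:** Let $k\ge2$, and let $\sin\theta=\mu\sqrt{k-1}$ with $0<\theta<\pi/2$. In $\mathbb R^k$, put $g=(e_1+\dots+e_{k-1})/\sqrt{k-1}$ and

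$$\phi_i=e_i\quad(i<k),\qquad\phi_k=g\sin\theta+e_k\cos\theta .$$

These vectors form a basis with coherence $\mu$. Take the single signal $y=e_k\cos\alpha-g\sin\alpha$, where $\alpha=\pi/4-\theta/2$. For $\mathcal D=\emptyset$, $\mathcal D'=\{1,\dots,k-1\}$ and $v=k$, we obtain

$$\Delta=\langle y,e_k\rangle^2-\langle y,\phi_k\rangle^2=\cos^2\alpha-\cos^2(\alpha+\theta)=\sin\theta=\mu\sqrt{k-1}.$$

Corollary 1 is therefore optimal within a factor of $8$ whenever $\delta\le1/2$.

The proof in [1] asserts that the gain from adding $v$ to a support differs from $\langle y,\phi_v\rangle^2$ by at most $\mu$. In this example the difference is $\mu\sqrt{k-1}$, so that intermediate assertion fails for $k\ge3$.

## IV. Guarantees for greedy dictionary selection

We now recover the guarantees for the two algorithms of [1]. Each starts from the empty dictionary and adds $n$ columns, greedily maximizing a computable substitute for $F$. Their analysis uses two known facts, whose proofs we include.

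**The greedy bound** (cf. [9], [10]): Let $G$ be nondecreasing and $\varepsilon$-approximately submodular, with $G(\emptyset)=0$ and $G^*=\max_{|\mathcal D|\le n}G(\mathcal D)$. Suppose that each step of $\emptyset=\mathcal D_0\subset\dots\subset\mathcal D_n$ adds a column whose gain is within $\eta$ of the largest available gain. Then

$$G(\mathcal D_n)\ge(1-1/e)\big(G^*-n(\varepsilon+\eta)\big). \tag{7}$$

Indeed, adding the columns of an optimal set to $\mathcal D_i$ one at a time and applying (3) gives

$$G^*\le G(\mathcal D_i)+n\big(G(\mathcal D_{i+1})-G(\mathcal D_i)+\eta+\varepsilon\big).$$

So $\gamma_i=G^*-n(\varepsilon+\eta)-G(\mathcal D_i)$ satisfies $\gamma_{i+1}\le(1-1/n)\gamma_i$. This proves (7) if $\gamma_0\ge0$, and (7) is trivial otherwise.

**The spectral comparison** (cf. [3]): For $\|y\|_2\le1$ and $|\mathcal A|\le k$, let $\Phi_{\mathcal A}$ consist of the columns indexed by $\mathcal A$, and let $P_{\mathcal A}$ be the orthogonal projection onto their span. Then

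$$\Big|\|P_{\mathcal A}y\|_2^2-\sum_{v\in\mathcal A}\langle y,\phi_v\rangle^2\Big|\le\delta. \tag{8}$$

To see this, note that $\Phi_{\mathcal A}\Phi_{\mathcal A}^T$ has the same range as $P_{\mathcal A}$. Its nonzero eigenvalues are eigenvalues of $\Phi_{\mathcal A}^T\Phi_{\mathcal A}$, which lie within $\delta$ of $1$ by (6).

**SDS$_{OMP}$:** Given $y$ and $\mathcal D$, orthogonal matching pursuit starts with $p_0=0$ and runs for $\min(k,|\mathcal D|)$ steps. Step $i$ picks an unused $u_i\in\mathcal D$ maximizing $|\langle y-p_{i-1},\phi_{u_i}\rangle|$ and sets $p_i=P_{\{u_1,\dots,u_i\}}y$. Let $F_{OMP}(\mathcal D)$ be the squared norm of the final projection, averaged over the signals. SDS$_{OMP}$ greedily maximizes $F_{OMP}$.

**Theorem 2:** *The output of SDS$_{OMP}$ satisfies $F(\mathcal D_{OMP})\ge(1-1/e)F^*-6nk\mu$.*

This implies [1, Theorem 2], where the loss is $(6n+2-1/e)k\mu$. We first prove a version of [1, Proposition 1] with a larger constant, which suffices here.

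**Proposition 1:** *For every $\mathcal D$, we have $F(\mathcal D)-4k\mu\le F_{OMP}(\mathcal D)\le F(\mathcal D)$.*

*Proof:* The upper bound is immediate, and so is the lower bound if $|\mathcal D|\le k$ or $k\mu>1/2$. Otherwise, fix a signal $y$ and a set $\mathcal B\subseteq\mathcal D$ of size $k$ maximizing $\|P_{\mathcal B}y\|_2$. List $\mathcal B$ as $b_1,\dots,b_k$ so that $b_i=u_i$ whenever $u_i\in\mathcal B$. Then $b_i$ is unused before step $i$, so

$$|\langle y-p_{i-1},\phi_{b_i}\rangle|\le|\langle y-p_{i-1},\phi_{u_i}\rangle|=|\langle p_i-p_{i-1},\phi_{u_i}\rangle|\le\|p_i-p_{i-1}\|_2 .$$

The coefficients of $p_{i-1}$ have $\ell_1$-norm at most $\sqrt{2(i-1)}$; for $i>1$, this is (5) with $i-1$ in place of $k$. Hence

$$|\langle y,\phi_{b_i}\rangle|\le\|p_i-p_{i-1}\|_2+\mu\sqrt{2(i-1)} .$$

The increments $p_i-p_{i-1}$ are orthogonal, and $\sum_{i\le k}2(i-1)\le k^2$. The triangle inequality in $\mathbb R^k$ therefore gives

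$$\sum_{i}\langle y,\phi_{b_i}\rangle^2\le(\|p_k\|_2+k\mu)^2\le\|p_k\|_2^2+3k\mu .$$

By (8), $\|P_{\mathcal B}y\|_2^2\le\|p_k\|_2^2+4k\mu$. Averaging over the signals completes the proof. ∎

*Proof of Theorem 2:* By Proposition 1, each selected column has an $F$-gain within $4k\mu$ of the largest. By Theorem 1, we can apply (7) to $G=F$ with $\varepsilon=\eta=4k\mu$. The claim follows because $8(1-1/e)<6$. ∎

**SDS$_{MA}$:** This algorithm greedily maximizes the surrogate

$$\widehat F(\mathcal D)=\frac1m\sum_s\ \max_{\mathcal A\subseteq\mathcal D,\,|\mathcal A|\le k}\ \sum_{v\in\mathcal A}\langle y_s,\phi_v\rangle^2 .$$

The deduction below follows [1], and gives [1, Theorem 3] with $k-1$ in place of $k$.

**Theorem 3:** *The output of SDS$_{MA}$ satisfies $F(\mathcal D_{MA})\ge(1-1/e)F^*-(2-1/e)(k-1)\mu$.*

*Proof:* The function $\widehat F/N$ is the objective (2) for the standard basis of $\mathbb R^N$ and the signals $\Phi^Ty_s/\sqrt N$, which have norm at most $1$. It is thus nondecreasing, and submodular by Theorem 1 with coherence zero. Moreover, $|F-\widehat F|\le\delta$ by (8). Applying (7) to $\widehat F$ with $\varepsilon=\eta=0$ gives

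$$F(\mathcal D_{MA})\ge\widehat F(\mathcal D_{MA})-\delta\ge(1-1/e)(F^*-\delta)-\delta .\qquad∎$$

## V. Conclusions

Approximate submodularity in dictionary selection follows from one exchange between two optimal approximations. The cost of the exchange is an inner product between the terms that move and the terms that stay, and coherence bounds it directly. Since at most two terms move, the cost is $O(\sqrt k\,\mu)$ when $(k-1)\mu\le1/2$. Our upper and lower bounds in this range differ by a factor of at most $8$, and we have not determined the exact constant.
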